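# The convergence velocity of a large self-adaptive population under indirect selection

Claude

*Autonomous unpublished manuscript*

**Abstract**

Semenov and Terkel (2003) described an evolutionary algorithm in which each of $N$ individuals carries its own step size, whose mutations affect fitness only in later generations. Their analysis, partly based on simulation, concerned a modified algorithm with one individual on the function $-|x|$. We analyse the original algorithm, with Gaussian mutations of the position and log-uniform mutations of the step size, in any dimension and with any fixed number $M\ge2$ of offspring per parent. The objective belongs to a class of unimodal functions, defined by a Lipschitz condition and an error bound, which includes all strongly concave functions with Lipschitz gradient. For every sufficiently large $N$ the algorithm converges exponentially, almost surely and from any initial population. Its velocity per generation is $v_*-(\chi+o(1))/(\ln N)^2$, where $v_*$ and $\chi$ are explicit and do not depend on the objective. To this order, no rule for selecting $N$ of the offspring without foreseeing future mutations is faster, even if it knows the step sizes and the optimum.

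**Keywords**

Self-adaptation, Indirect selection, Convergence velocity, Stochastic Lyapunov function, Branching random walk.

## 1 Self-adaptation in a finite population

In an evolutionary algorithm with self-adaptation, the size of the mutations is inherited and is itself subject to mutation (Beyer, 1995). Selection looks only at fitness. Semenov and Terkel (2003) asked whether this indirect pressure steers the step sizes well enough to give exponential convergence. We state their model for the maximization of $f:\mathbb R^d\to\mathbb R$.

An individual is a pair $u=(x,\sigma)$ consisting of a position $x\in\mathbb R^d$ and a step size $\sigma>0$. The population has $N$ members. Fix an integer $M\ge2$ and a number $a>0$.

REPLICATION. Each member $(x,\sigma)$ independently produces $M$ offspring
$$(x+\sigma\zeta,\ \sigma e^{\theta}),\qquad \zeta=\xi,$$
where $\xi$ is standard Gaussian in $\mathbb R^d$, $\theta$ is uniform on $[-a,a]$, and all these variables are independent.

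SELECTION. Of these $NM$ *rivals*, the $N$ with the largest values of $f$ form the next population. Ties are broken arbitrarily.

The mutation $\theta$ has no effect on the fitness of its carrier, so $\sigma$ behaves like a mutator gene. For $N=1$, $\ln\sigma$ is a symmetric random walk and the algorithm does not converge. Semenov and Terkel analysed instead the customary version $\zeta=e^\theta\xi$, taking $N=d=1$, $f(x)=-|x|$ and uniform $\xi$. All our results hold for both $\zeta=\xi$ and $\zeta=e^\theta\xi$, with Gaussian $\xi$.

DEFINITION 1.1. *Let $0<\kappa\le1$. The class $K_\kappa$ consists of the functions $f(x)=\varphi(F(x-x_f))$, where $\varphi$ is strictly decreasing and $F:\mathbb R^d\to[0,\infty)$ satisfies:*

1. *$F$ is 1-Lipschitz and vanishes exactly at $0$;*
2. *whenever $0\le \ell\le F(x)$, there is a point $y$ with $F(y)\le\ell$ and $|y-x|\le(F(x)-\ell)/\kappa$.*

We take $x_f=0$ in the proofs. The definition gives $\kappa|x|\le F(x)\le|x|$. Any convex 1-Lipschitz $F$ satisfying these two inequalities qualifies, as one sees by taking $y=\ell x/F(x)$.

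The class also contains every $f$ with a unique maximizer, a $\beta$-Lipschitz gradient and $|\nabla f|^2\ge2\kappa^2\beta(\max f-f)$. Indeed, $F=\sqrt{2(\max f-f)/\beta}$ then has $\kappa\le|\nabla F|\le1$ away from the optimum, and its gradient flow gives property 2. In particular, all strongly concave functions with Lipschitz gradient are covered.

Put
$$\Lambda(s)=\ln E e^{-s\theta}=\ln\frac{\sinh as}{as},\qquad v_*=\min_{s>0}\frac{\ln M+\Lambda(s)}{d+s}.\tag{1.1}$$
The function $(d+s)\Lambda'(s)-\Lambda(s)$ increases from $0$ to $\infty$. Hence the minimizer $s_*$ is unique and $v_*=\Lambda'(s_*)\in(0,a)$. Put
$$\alpha=d+s_*,\qquad \chi=\tfrac12\pi^2\alpha\,\Lambda''(s_*).\tag{1.2}$$

Our main result, Theorem 4.2, says that for $f\in K_\kappa$ and large $N$, all distances to the optimum and all step sizes decay exponentially with velocity
$$v_*-\frac{\chi+o(1)}{(\ln N)^2}.$$
Here time tends to infinity first, and $o(1)$ refers to $N\to\infty$. Theorem 4.1 shows that no non-anticipating selection rule improves either term.

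## 2 Family Trees and Selection

Auger (2005) analysed self-adaptation with one parent by means of a normalized Markov chain. This method has been extended to strategies that recombine the population into one mean and one step size (Touré et al., 2023; Gissler, 2026). Drift methods cover the $(1+1)$ strategy with a success rule on smooth strongly convex functions (Morinaga et al., 2022). Jägersküpper and Witt (2005) used family trees to study a population controlled by the one-fifth rule. Self-adaptive populations have also been analysed in discrete spaces (Dang and Lehre, 2016; Case and Lehre, 2020). These results do not apply to the algorithm of Section 1.

A correction of order $(\ln N)^{-2}$ was predicted by Brunet and Derrida (1997) for branching random walks on the line in which the $N$ rightmost particles survive. It was proved by Bérard and Gouéré (2010), using work of Pemantle (2009) and Gantert et al. (2011). We borrow their comparison with trees killed at a barrier. Their proof also uses monotonicity, which is unavailable here: a fitter individual may have a useless step size, and its descendants may displace those with useful ones. Propositions 4.1 and 4.2 overcome this difficulty.

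**Conventions.** Fix $\gamma\in(0,1/4)$. Positive constants $c,C$ may change from line to line and depend only on $d,M,a,\kappa,\gamma$. We assume that $N$ is sufficiently large in terms of these parameters. All estimates are uniform in $f\in K_\kappa$ and in the initial population. Put
$$L=\ln N,\quad Z=\lfloor L^{1/20}\rfloor,\quad Q=L^{12},\quad T=\lceil L^4\rceil,\quad n=\lceil L^{10}\rceil .$$
An event holds *with high probability* (w.h.p.) if its probability is at least $1-\exp(-L^c)$. An intersection of $L^C$ such events again holds w.h.p.

We attach to each individual its complete $M$-ary tree of potential descendants, ignoring selection. A *line* of length $j$ is a path $u_0,\dots,u_j$ from the root, with $u_i=(x_i,\sigma_i)$. Given the history $\mathcal A_t$ up to time $t$, the trees of the rivals born at time $t$ are independent. The initial members count as the rivals at time $0$.

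Given all the $\theta$'s, displacements are independent isotropic Gaussians, with standard deviations within a factor $e^a$ of the parent's step size. Thus $P(|\zeta|>z)\le Ce^{-cz^2}$. Also, for a given proper descendant $(x',\sigma')$ of $(x,\sigma)$,
$$P(|x'|\le r\mid \text{all }\theta)\le C(r/\sigma)^d.\tag{2.1}$$

Let $\ell_t$ be the largest value of $F$ in the population at time $t$.

PROPOSITION 2.1. *Let $u_0$ be a rival at time $t$. If a line from $u_0$ satisfies $F(x_i)<\ell_{t+i}$ for all $i$, then all its individuals are selected. There are fewer than $N$ such lines of any given positive length. If $u_0$ is selected, the condition at $i=0$ can be omitted.*

PROOF: A rival that is strictly better than a selected rival is selected, so the first claim follows by induction. The endpoints cannot fill the population, because some member attains the largest value of $F$. □

For $y\in\mathbb R^d$ and $r>0$ let
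$$B(y,r)=\{(x,\sigma):|x-y|\le r,\ r\le\sigma\le2r\}.$$
A *route* is a sequence $(y_k,r_k)$ with $|y_{k+1}-y_k|\le r_k$ and $1/2\le r_{k+1}/r_k\le2$.

PROPOSITION 2.2. *There are constants $m\in\mathbb N$, $C_0\ge1$ and $p_0>0$ with the following property. For any route, any root in $B(y_0,r_0)$ and any $j\ge1$, with probability at least $p_0$ there are $2^j$ lines of length $mj$ such that, for every $k<j$,*
$$u_{m(k+1)}\in B(y_{k+1},r_{k+1}),\qquad |x_i-y_k|\le C_0r_k\quad(mk\le i\le m(k+1)).$$

PROOF: Consider one stage, scaled so that $r_k=1$, and one line of length $m$. The condition on its final step size asks that $\theta_1+\dots+\theta_m$ lie in an interval of length $\ln2$ at bounded distance from $0$. By the local limit theorem and Hoeffding's inequality, for large $m$ this happens, with all partial sums bounded by $m^{2/3}$ in absolute value, with probability at least $c/\sqrt m$.

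Given such $\theta$'s, the total displacement has variance between $c$ and $Cme^{2m^{2/3}}$ in each coordinate. The line therefore ends in the next box with probability at least $e^{-Cm^{2/3}}$. Fix $m$ so that the expected number of these lines is at least 5. Then fix $C_0$ so that the expected number of lines leaving the ball of radius $C_0$ about $y_k$ is at most 1. Both choices are uniform in the starting state.

Discard successful lines at random so that the mean number per stage is exactly 4. If $X_j$ lines remain after $j$ stages, then $E(X_{j+1}\mid\text{past})=4X_j$, and the conditional variance is at most $M^{2m}X_j$. Thus $X_j/4^j$ has mean 1 and bounded second moment. The Paley–Zygmund inequality gives $P(X_j\ge4^j/2)\ge p_0$. □

PROPOSITION 2.3. *Let $u=(x,\sigma)$ and let $0\le k\le2L$ be an integer. W.h.p. there are a point $y$ with $F(y)\le(F(x)-Q\sigma)^+$ and $2^k$ lines from $u$, of a common length at most $Z+mk$, which end in $B(y,\sigma/Q)$ and satisfy $F\le F(x)+Z\sigma/4$ throughout.*

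PROOF: Let $k_0=\lfloor(\ln Z)/(4a)\rfloor$. W.h.p. all births in the first $k_0$ generations have $|\zeta|\le Z^{1/4}$. All descendants $(x',\sigma')$ in these generations then satisfy
$$|x'-x|\le k_0Z^{1/2}\sigma,\qquad Z^{-1/4}\le\sigma'/\sigma\le Z^{1/4}.$$
Put $\ell=(F(x)-Q\sigma)^+$. For each of the $M^{k_0}\ge Z^c$ descendants in generation $k_0$, construct a route from $(y_0,r_0)=(x',\sigma')$ as follows.

While $F(y_j)-\kappa r_j>\ell$, use Definition 1.1 to decrease $F$ by at least $\kappa r_j$, and set $r_{j+1}=(1+\kappa/C_0)r_j$. This can continue only while $\kappa r_j<2Q\sigma$, so it takes $O(\ln L)$ stages. One more stage, with $r_j$ unchanged, reaches a point $y$ with $F(y)\le\ell$. Keeping $y$ fixed, reduce $r_j$ to $\sigma/Q$ in $O(\ln L)$ stages. Then wait for $k$ stages.

Along the route, $F(y_j)+C_0r_j$ does not increase, and its initial value is at most $F(x)+Z\sigma/4$. The total number of generations is $mk+O(\ln L)$. By Proposition 2.2, the probability that all the descendants fail is at most $(1-p_0)^{Z^c}$. □

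A large group can also make moves that are unlikely for a single individual. Put $a'=(a+v_*)/2$.

DEFINITION 2.1. *If $F(x)>Z^6\sigma$, a* leap *from $(x,\sigma)$ is a child with $F\le F(x)-(Z^6-1)\sigma$. If $F(x)\le Z^6\sigma$, a* dive *is a line of length $Z$ with $\theta_i\le-a'$ and $|x_i|\le\sigma e^{-aZ}$ for $1\le i\le Z$.*

A dive ends with $|x_Z|\le\sigma_Z\le\sigma e^{-a'Z}$.

PROPOSITION 2.4. *Every individual has a leap or a dive, whichever applies, with probability at least $e^{-CZ^{12}}=N^{-o(1)}$.*

PROOF: For a leap, it suffices to land within $\sigma$ of a suitable point at distance at most $Z^6\sigma/\kappa$. The first step of a dive has probability at least $e^{-CZ^{12}-CZ}$, since $|x|\le Z^6\sigma/\kappa$. Every later step starts with $|x_i|\le\sigma_i\le\sigma$ and has probability at least $e^{-CZ}$. □

## 3 Convergence Velocity in a Family Tree

We now estimate the probability that a tree contains lines approaching the optimum at the velocities
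$$v=v_*-\frac{\chi}{(1-3\gamma)^2L^2},\qquad w=v_*-\frac{\chi}{(1+4\gamma)^2L^2}.$$
Propositions 3.1 and 3.3 adapt the strip estimates of Gantert et al. (2011), and the sine weight below comes from Brunet and Derrida (1997). Here a line must also hit the optimum to within its step size. The cost of this, given by (2.1), produces the term $d$ in (1.1).

PROPOSITION 3.1. *If $|x|\le\sigma$, then with probability at least $N^{-1+\gamma}$ there are $N$ lines of length $T$ from $(x,\sigma)$ with $|x_i|\le L\sigma e^{-vi}$ for all $i$.*

PROOF: Scale so that $\sigma=1$. Put $W=(1-2\gamma)L/\alpha$ and $\omega=\pi/W$.

1). Near $s_*$ we have $\operatorname{Im}\Lambda(s+\mathrm i\omega)/\omega=\Lambda'(s)+O(\omega^2)$. Since $\Lambda''(s_*)>0$, there is $s=s_*+O(L^{-2})$ with $\operatorname{Im}\Lambda(s+\mathrm i\omega)=\omega v$. Taylor expansion gives
$$g:=\ln M+\operatorname{Re}\Lambda(s+\mathrm i\omega)-(d+s)v=\alpha(v_*-v)-\tfrac12\omega^2\Lambda''(s_*)+O(L^{-4})\ge cL^{-2}.$$
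The function $\psi(h)=e^{sh}\sin\omega h$ satisfies
$$Me^{-dv}E\psi(h-\theta-v)=e^g\psi(h).$$

Give the $i$-th individual of a line the height $h_i=1-\ln\sigma_i-vi$, and kill the line when its height leaves $(0,W)$. The increments are bounded by $2a<W$, so this removes only non-positive values of $\psi$. We can therefore restore the last identity by additional independent killing, with a probability depending only on the parent's height.

Put $\mu(u_i)=\psi(h_i)e^{-dvi}$ for survivors and $\mu=0$ otherwise. The expected total weight of the children of $u$ is then $e^g\mu(u)$.

2). Call a surviving line of length $T$ *good* if $|x_T|\le\sigma_T$ and $|x_i|\le Le^{-vi}$ for all $i$. Condition on the $\theta$'s and the killing. On a surviving line $\sigma_i\le e^{1-vi}$. The coordinate variance $A_i$ of $x_T-x_i$ thus satisfies $A_i\le Ce^{-2vi}$ and $A_0\ge c$. Hence $|x_T|\le\sigma_T$ has probability at least $c\sigma_T^d$.

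Given also such an $x_T$, the position $x_i$ is Gaussian with mean $x_T+(x_0-x_T)A_i/A_0$ and coordinate variance at most $A_i$. The remaining conditions therefore fail with probability at most $CTe^{-cL^2}$.

Let $Y$ be the sum of $\psi(h_T)e^{dh_T}$ over the good lines. Since $\psi(h_T)e^{dh_T}\sigma_T^d=e^d\mu(u_T)$,
$$EY\ge c\,e^{gT}\psi(1)\ge c\,e^{gT}/L.$$

3). On $(0,W)$ we have $\psi(h)e^{dh}\le CN^{1-2\gamma}$. Consider two lines whose last common individual is $u_k$, with $k<T$. By (2.1), their conditional probability of both being good is at most $C\sigma_T^d(\sigma_T'/\sigma_k)^d$. Given $u_k$, sum these bounds over all pairs that separate there. Their expected contribution to $Y^2$ is bounded by the expectation of
$$C\sigma_k^{-d}\big(e^{g(T-k)}\mu(u_k)\big)^2\le CN^{1-2\gamma}e^{2g(T-k)}\mu(u_k).$$
The diagonal contributes at most $CN^{1-2\gamma}e^{gT}$. Summing over $u_k$ and $k$ gives $EY^2\le CTN^{1-2\gamma}e^{2gT}$.

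By the Paley–Zygmund inequality, $P(Y\ge EY/2)\ge cL^{-6}N^{-1+2\gamma}$. On this event there are at least $ce^{gT}/(LN)\ge N$ good lines, because $gT\ge cL^2$. □

The next proposition produces such lines from a large group, or from a smaller group that is given more time.

PROPOSITION 3.2. *Let $\Gamma$ be a set of individuals with independent trees and step sizes at most $\rho$.*

*(a) Suppose that $|\Gamma|\ge N^{1-\gamma/2}$ and $F\le Z^6\sigma$ on $\Gamma$. W.h.p. some member has $N$ lines of length $Z+T$ with $F(x_i)<(\rho/Z)e^{-vi}$ for all $i\ge1$.*

*(b) Suppose that $j\ge Z^3$, $|\Gamma|\ge\max(1,NM^{-j}L^{-11})$ and $F\le Q\sigma$ on $\Gamma$. W.h.p. some member has $N$ lines, of a common length at most $j+T$, with*
$$F(x_i)\le2Q\rho\quad(i\le j/2),\qquad F(x_i)<\rho e^{-v(i-j)^+}\quad(i>j/2).$$

PROOF: Write $p=N^{-1+\gamma}$.

(a) Follow a dive by the lines of Proposition 3.1. The required bound holds because $LZ<e^{(a'-v)Z}$. The members succeed independently, each with probability at least $pN^{-o(1)}$, and $|\Gamma|p\ge N^{\gamma/2}$.

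(b) Put
$$j'=\min(j,\lfloor\log_MN\rfloor),\qquad k=\lfloor\gamma j'/(2m)\rfloor,\qquad l=j'-Z-mk.$$
Then $Z+mk\le j'/2$, $1\le l\le2L$ and $|\Gamma|M^{j'}\ge N^{1-o(1)}$.

Apply Proposition 2.3 to each member, stopping at the first generation in which it succeeds. Here $y=0$, and $F\le2Q\rho$ along the lines. By Markov's inequality, w.h.p. at least half the members succeed. We obtain $X\ge|\Gamma|2^{k-1}$ endpoints with independent trees, each in a box $B(0,r)$ with $r\le\rho/Q$. Moreover,
$$X\ge\tfrac14\big(|\Gamma|M^{j'}\big)^{\gamma\ln2/(2m\ln M)}\ge N^c,\qquad XpM^l\ge N^{\gamma/2-o(1)}.\tag{3.1}$$

Call a line of length $l$ from such an endpoint *idle* if $|\ln(\sigma_i/\sigma_0)|<\ln L$ and $|x_i|\le L^3r$ throughout, and $|x_l|\le\sigma_l$. Use the weight $\cos\omega'h$, with $\omega'=\pi/(2\ln L)$, as in step 1 of the preceding proof. It shows that the step-size condition has probability at least $(E\cos\omega'\theta)^l=N^{-o(1)}$.

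Given such step sizes, all coordinate variances lie between $cr^2$ and $CL^3r^2$. The final condition then has probability at least $L^{-C}$, and $\max_i|x_i|>L^3r$ has probability at most $e^{-cL^3}$. A given line is thus idle with probability at least some $q=N^{-o(1)}$.

Continue every idle line by Proposition 3.1. This last phase starts no later than generation $j$, so it yields lines with the stated bounds. If an endpoint has $I\le M^l$ idle lines, concavity bounds its probability of success from below by
$$E[1-(1-p)^I]\ge q\,[1-(1-p)^{M^l}]\ge\tfrac q2\min(1,pM^l).$$
By (3.1), the probability that all $X$ endpoints fail is at most $\exp(-N^c)$. □

For the opposite estimate, put $D(x,\sigma)=\max(|x|,\sigma)$.

PROPOSITION 3.3. *For any root, the probability that there is a line of length $T$ with $|\zeta_i|\le L$ and $D_i\le D_0e^{-wi}$ for all $i$ is at most $N^{-1-\gamma/2}$.*

PROOF: Scale so that $D_0=1$, and put $W=(1+\gamma)L/\alpha$. Along such a line,
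$$h_i:=-\ln\sigma_i-wi\ \ge\ \bar h_i:=-\ln D_i-wi\ \ge0.$$

1). Call step $k$ *contracting* if $D_k\le e^{-w/2}D_{k-1}$. In that case $D_{k-1}\le CL\sigma_{k-1}$: either $D_{k-1}=\sigma_{k-1}$, or the position has moved by a fixed fraction of $D_{k-1}$. Hence $D_k\le L^2\sigma_k$. The first step is contracting, so $h_0\le2\ln L$.

Let $k$ be the first index with $\bar h_k\ge W$, if there is one. This step is contracting. If there is none, choose a contracting step $k\ge T/2$, which exists because $0\le\bar h_i<W$ throughout.

In both cases, for $i<k$ we have $\bar h_i<W$. Summing the displacements up to time $k$ also gives $D_i\le L^6\max_{i\le l\le k}\sigma_l$. Thus some $l\in[i,k]$ satisfies $h_l+w(l-i)\le W+6\ln L$. Consequently $|x_k|\le L^2\sigma_k$, and for a constant $C_1$ the following event $E_k$, which depends only on the $\theta$'s, occurs:

- $h_i\ge0$ for all $i\le k$;
- for each $i<k$ there is $l\in[i,\min(k,i+C_1L)]$ with $h_l\le W+6\ln L$;
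- $h_k\ge W$ or $k\ge T/2$.

2). Let $\tilde P$ give each $\theta$ the density $e^{-s_*\theta-\Lambda(s_*)}$ relative to its original law. By (2.1) and the identity $\ln M+\Lambda(s_*)=\alpha v_*$, the expected number of lines of length $k$ satisfying $E_k$ and $|x_k|\le L^2\sigma_k$ is at most
$$CM^kE\big[(L^2\sigma_k/\sigma_0)^d;E_k\big]\le L^Ce^{\alpha(v_*-w)k}\,\tilde E\big[e^{-\alpha h_k};E_k\big].\tag{3.2}$$
Under $\tilde P$, the increments of $h$ are bounded, with mean $O(L^{-2})$ and variance $\Lambda''(s_*)$.

Following Mogulskii (1974), divide time into blocks of length $\lfloor AL^2\rfloor$. On $E_k$, each complete block has one of two properties. Either $h$ changes by more than $\gamma L/(2\alpha)$ within $\lceil C_1L\rceil$ steps, or the range of $h$ in the block is at most $(1+2\gamma)L/\alpha$. These properties depend only on the increments in the block.

For fixed $A$, the probability of the first tends to zero by Hoeffding's inequality. For the second we use Donsker's theorem and the classical fact that standard Brownian motion has range at most $b$ on $[0,t]$ with probability $\exp(-(1+o(1))\pi^2t/(2b^2))$ as $t\to\infty$. We can thus fix $A$ so that, for large $N$, a block has one of the two properties with probability at most $\exp(-\alpha\chi A/(1+3\gamma)^2)$. By independence of the blocks,
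$$\tilde P(E_k)\le C\exp\big(-\alpha(v_*-w)k-ck/L^2\big).$$
Therefore (3.2) is at most $L^C(e^{-\alpha W}+e^{-cL^2})$. Since $e^{-\alpha W}=N^{-1-\gamma}$, summing over $k\le T$ completes the proof. □

## 4 Convergence of the Population

Let $\sigma_t^-$ be the smallest step size in the population at time $t$, and let $R_t$ be the largest value of $\max(F(x),\sigma)$. Define
$$S_t=\ln(R_t/\sigma_t^-)\ge0,\qquad V_t=\ln R_t+L^6S_t.$$
This is a population version of the Lyapunov function (4.5) of Semenov and Terkel, which also rewards a small distance and penalizes a small step size. We first show that the population recovers from arbitrarily bad step sizes.

PROPOSITION 4.1. *From any initial population, w.h.p. the following hold for all $t\le n$:*
$$S_t\le\Big(S_0-\frac t{3Z}\Big)^++CL,\qquad \ln R_t\le\ln R_0-\Big(\frac t{3Z}-S_0\Big)^++CL.$$

PROOF: 1). *Levels.* Put $H(x,\sigma)=F(x)+Z\sigma$. Let $b_0$ be the smallest initial value of $H$, and define
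$$\delta_0=Z\sigma_0^-/2,\qquad b_{k+1}=b_k-\delta_k,\qquad\delta_{k+1}=\min(2\delta_k,b_{k+1}/2).$$
Then
$$b_{k+2}\ge\max(b_k-3\delta_k,\ b_k/4),\qquad 2\le b_k/\delta_k\le\max(2,\ 2^{2-k}e^{S_0}).\tag{4.1}$$
In particular, $b_k$ halves at each step once $k\ge1+S_0/\ln2$.

Let $\tau_k$ be the first time at which a rival has $H\le b_k$, and let $K_t=\max\{k:\tau_k\le t\}$. All members at time $(\tau_k-1)^+$ have $H\ge b_k$. A *$k$-seed* is a rival with
$$H\le b_k,\qquad F+Z\sigma/4\le b_k-\delta_k/2,\qquad\sigma\ge\delta_k/L^2.$$

2). *A good event.* W.h.p. the following hold at all times $t\le2n$.

- **(E1)** For $t\ge1$, every rival has $|\zeta|\le L$ and $\sigma\le N^2F$.
- **(E2)** For $t\ge1$, at least $N/2$ members are *ordinary*: they have $\sigma\le ZF$, and the last $\min(t,Z^3)$ births in their ancestry have $|\zeta|\le Z^2$.
- **(E3)** Every subset of the population of the form $\{F\le b,\ r\le\sigma\le r'\}$ with at least $\sqrt N$ members contains a member with a leap or a dive.
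- **(E4)** The conclusion of Proposition 2.3 holds, with parameter $\lceil\log_2N\rceil$, for a rival with the smallest $H$. For each $k\in\{K_t-1,K_t\}$ for which a $k$-seed is present, it holds with parameter $0$ for one such seed.

Property (E1) follows from the Gaussian tail and (2.1). For (E2), each rival has $\sigma>ZF$ with conditional probability $O(1/Z)$, so w.h.p. at most $N/4$ do, by Hoeffding's inequality. The expected number of members violating the ancestry condition is at most $CNZ^3M^{Z^3}e^{-cZ^4}$, and Markov's inequality applies. Property (E3) follows from Proposition 2.4, since there are at most $(N+1)^3$ such subsets at each time. Property (E4) concerns at most three rivals at each time, chosen using $\mathcal A_t$.

The rest of the proof is deterministic. By (E1),
$$R_{t+i}\le(1+iL)e^{ai}R_t.\tag{4.2}$$
We prove by induction that $\tau_{k+1}\le\tau_k+2Z$ whenever $\tau_k\le n$.

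3). *Finding a seed.* The initial minimizer of $H$ is a $0$-seed. Now let $k\ge1$ and $\tau_{k+1}\le\min(n,\tau_k+2Z)$. Take a rival with $H\le b_{k+1}$ at time $\tau_{k+1}$, and follow its ancestry forward from the last individual with $H>b_k-\delta_k/2$.

In at most $2Z+1$ steps, $H$ decreases by at least $\delta_k/2$. One of these steps decreases it by at least $\delta_k/(6Z)$. A step decreases $H$ by at most $(L+Z)e^a$ times the child's step size, so this child is a $k$-seed.

In both cases a $k$-seed appears at a time $t_1$ with $\tau_k\le t_1\le\min(\tau_{k+1},\tau_k+2Z)$, where $t_1=0$ for $k=0$. Both the start and the step of the induction will follow from
$$\tau_{k+2}\le t_1+2Z.\tag{4.3}$$

4). *The seed advances, or its competitors do.* We may assume $\tau_{k+2}>t_1$. Then (E4) applies to a $k$-seed $(x,\sigma)$ at time $t_1$. It gives a line of length at most $Z$ which stays in $\{F\le b_k-\delta_k/2\}$ and, by (4.1), ends with
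$$H\le(F(x)-Q\sigma)^++3Z\sigma/Q\le b_{k+2}.$$
If this line is selected, (4.3) holds. Otherwise Proposition 2.1 gives a time $t\in[\max(1,t_1),t_1+Z]$ with $\ell_t\le b_k-\delta_k/2$.

Put $\eta=\delta_k/Z^4$. Trace an ordinary member at time $t$ back to time $(\tau_k-1)^+$, which takes at most $4Z$ steps. Some individual on this path has $\sigma\ge\eta$. Otherwise the earliest one would have $H\le\ell_t+4Z^3\eta+Z\eta<b_k$.

The latest individual on the path with $\sigma\ge\eta$ has $F\le\ell_t+4Z^3e^a\eta\le b_k$. It is either the ordinary member itself or has $\sigma\le e^a\eta$. In both cases $\sigma\le Zb_k$.

Each individual so obtained accounts for at most $M^{4Z}$ ordinary members. Hence, at some time not later than $t$, at least $N/(2(4Z+1)M^{4Z})\ge\sqrt N$ members satisfy $F\le b_k$ and $\eta\le\sigma\le Zb_k$. Apply (E3) to them.

- A leap gives a rival with $H\le b_k-Z^6\eta/2\le b_{k+2}$.
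- A selected dive ends with $H\le(1+Z)Zb_ke^{-a'Z}\le b_{k+2}$.
- If the dive is not selected, then $\ell_{t'}\le Zb_ke^{-aZ}$ at some time $1\le t'\le t+Z$. An ordinary member at that time has $H\le(1+Z^2)\ell_{t'}\le b_{k+2}$.

In each case $\tau_{k+2}\le t+Z$, which proves (4.3).

5). *The whole population follows.* Put $J=\lceil3mL\rceil$. For $t<2J$ the proposition follows from (4.2) and $\sigma^-_t\ge e^{-at}\sigma_0^-$. Let $2J\le t\le n$ and $k=K_{t-J}$. The induction gives
$$k\ge2,\qquad k\ln2\ge t/(3Z)-CL,\qquad\tau_{k-1}-1\ge t-2J.$$
By (E4) and Proposition 2.1, $\ell_{t'}\le b_k$ for some $t'\in[\tau_k,\tau_k+J]$. In particular $t-2J\le t'\le t$. Now (E1) and (4.2) give $\ln R_t\le\ln b_k+CL$.

Every member at time $t$ has an ancestor with $F\le b_k$ at time $t'$, and one with $H>b_k+\delta_{k-1}$ at time $\tau_{k-1}-1$. Some ancestor in this time interval must therefore have $\sigma\ge\delta_{k-1}/(Z+2JL)$. Hence $\ln\sigma_t^-\ge\ln\delta_{k-1}-CL$. Both assertions now follow from (4.1) and $b_0\le(1+Z)R_0$. □

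Once the step sizes have recovered, the population attains the velocity $v$. The proof starts from the time at which the population is furthest ahead of schedule and looks backwards for useful ancestors.

PROPOSITION 4.2. *If $S_0\le L^5$, then w.h.p. $\ln R_n\le\ln R_0-vn+CL^7$.*

PROOF: Assume (E1), (E2) and the conclusion of Proposition 4.1. At every time $t\le n$, apply Proposition 3.2 to the following sets, whenever enough members are available:

- for (a), the $\lceil N^{1-\gamma/2}\rceil$ members with the smallest step sizes among those with $F\le Z^6\sigma$;
- for (b), and each $Z^3\le j\le n$, the $\lceil NM^{-j}L^{-11}\rceil$ members with the smallest step sizes among those with $F\le Q\sigma$.

In each case take $\rho$ to be the largest step size in the set. These $O(n^2)$ sets are determined by the history at their respective times, so w.h.p. all the conclusions hold.

Put $t_1=\lceil L^7\rceil$ and
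$$\Psi(t)=Z^{-2}\min(t,t_1)+v(t-t_1)^+.$$
Let $t_*$ minimize $\ln\ell_t+\Psi(t)$ over $1\le t\le n$, and let $r=\ell_{t_*}$. Since the slopes of $\Psi$ lie between $Z^{-2}$ and $v$,
$$\ell_t\ge re^{(t_*-t)/Z^2}\quad(1\le t\le t_*),\qquad\ell_t\ge re^{-v(t-t_*)}\quad(t_*\le t\le n).\tag{4.4}$$
Comparison with time $t_1$ and Proposition 4.1 give
$$\ln r+\Psi(t_*)\le\ln R_0-L^7/(4Z).\tag{4.5}$$
Thus $r\le\sigma_0^-e^{-L^6}$. An ordinary member at time $t_*$ has $\sigma_0^-e^{-at_*}\le\sigma\le Zr$, so $t_*>Z^3$.

Suppose that $t_*\le n-2T$. Trace each ordinary member at time $t_*$ backwards for up to $Z^3$ generations. As long as the individuals encountered have $F>Z^6\sigma$, each birth changes $F$ by a relative amount at most $Z^{-4}$. These individuals therefore have $F\le2r$ and $\sigma\le2r/Z^6$. At least one of two cases occurs.

*Case 1. At least $N/4$ of these paths contain an individual with $F\le Z^6\sigma$.* The latest such individual on a path has $\sigma\le Zr$. At some time $t\le t_*$ there are thus at least
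$$\frac{NM^{-Z^3}}{4(Z^3+1)}\ge N^{1-\gamma/2}$$
members with $F\le Z^6\sigma$ and $\sigma\le Zr$. Proposition 3.2(a) and (4.4) give $N$ lines with $F(x_i)<re^{-vi}\le\ell_{t+i}$ for all $i\ge1$. This contradicts Proposition 2.1.

*Case 2. At least $N/4$ of the paths contain no such individual.* Their ancestors at time $t_*-Z^3$ have $F\le2r$ and $\sigma\le r$. Continue backwards from there. As long as $F>Q\sigma$, each birth changes $F$ by a relative amount at most $L/Q$. Since $nL/Q=o(1)$, these ancestors have $F\le3r$ and $\sigma\le3r/Q$. This cannot continue to time $0$, because $\sigma_0^->r$.

Each path therefore reaches an ancestor with $F\le Q\sigma$ and $\sigma\le r$, at a time $t_*-j$ with $Z^3\le j\le n$. For some $j$, at least $N/(4n)$ paths do so at the same time $t=t_*-j$. They have at least $\lceil NM^{-j}L^{-11}\rceil$ distinct ancestors at that time. Proposition 3.2(b) and (4.4) give $N$ lines with
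$$F(x_i)\le2Qr<re^{Z/2}\le\ell_{t+i}\quad(1\le i\le j/2),$$
$$F(x_i)<re^{-v(i-j)^+}\le\ell_{t+i}\quad(i>j/2).$$
This again contradicts Proposition 2.1.

Hence $t_*>n-2T$. By (E1) and (4.2), $\ln R_n\le\ln r+CT$, and (4.5) completes the proof. □

Let $\Xi_t$ be the largest $|\zeta|$ among the births at time $t$, and put $G_t=a+\ln(1+\Xi_t)$. These variables are independent and identically distributed, with $EG_t^2\le L^C$. We always have $R_t\le e^{G_t}R_{t-1}$.

PROPOSITION 4.3. *From any initial population, $\limsup_t V_t/t\le-v+CL^{-3}$ almost surely (a.s.).*

PROOF: If $S_0>L^5$, Proposition 4.1 gives w.h.p. $V_n-V_0\le-L^{11}/2\le-vn$. If $S_0\le L^5$, Propositions 4.1 and 4.2 give w.h.p. $V_n-V_0\le-vn+CL^7$. In all cases $V_t-V_{t-1}\le3L^6G_t$.

Put $\Delta_k=\max(V_{(k+1)n}-V_{kn},-vn)$. The estimates above are uniform in the initial population. Applying the Cauchy–Schwarz inequality on the exceptional event gives
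$$E(\Delta_k\mid\mathcal A_{kn})\le-vn+CL^7,\qquad E(\Delta_k^2\mid\mathcal A_{kn})\le L^C.$$
As in Proposition 3.1 of Semenov and Terkel, the strong law for martingale differences with bounded variances yields
$$\limsup_k \frac{V_{kn}}{kn}\le-v+CL^{-3}\quad\text{a.s.}$$
The sum of the $G_t$ over the $k$-th block is $o(k)$ a.s., which covers the intermediate times. □

The matching bound holds for every *non-anticipating* rule. Such a rule chooses $N$ of the $NM$ rivals using any information about $f$ and the history, possibly with randomization, but none about future mutations.

THEOREM 4.1. *Fix $d\ge1$, $M\ge2$, $a>0$ and $\varepsilon>0$. For all sufficiently large $N$, every non-anticipating selection rule and every initial population, the members $(x_{t,i},\sigma_{t,i})$ of the population satisfy a.s.*
$$\liminf_{t\to\infty}\frac1t\ln\min_{i\le N}|x_{t,i}-x_f|\ge-v_*+\frac{\chi-\varepsilon}{(\ln N)^2}.$$

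PROOF: We use the path decomposition of Pemantle (2009) and Bérard and Gouéré (2010). Call time $t$ *exceptional* if $\Xi_{t'}>L$ for some $t<t'\le t+T$, or if a member at time $t$ starts a selected line of the kind in Proposition 3.3. This event belongs to $\mathcal A_{t+T}$ and has conditional probability at most $2N^{-\gamma/2}$ given $\mathcal A_t$. Apply the martingale strong law in each residue class modulo $T$. It shows that exceptional times have upper frequency at most $2N^{-\gamma/2}$ a.s.

Follow the ancestry $u_0,\dots,u_t$ of any member at time $t$. From a non-exceptional time $j\le t-T$, we can advance by some $1\le i\le T$ with $D_{j+i}>D_je^{-wi}$. From any other time, advance by one step and use $D_{j+1}\ge e^{-G_{j+1}}D_j$. This gives
$$\ln\frac{D_0}{D_t}\le wt+\sum_{j<t,\ j\text{ exceptional}}G_{j+1}+\sum_{t-T<j\le t}G_j.$$
After division by $t$, the upper limit of the right side is a.s. at most
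$$w+2LN^{-\gamma/2}+E[G_1;G_1>L]=w+o(L^{-2}).$$
By (2.1) and the Borel–Cantelli lemma, all rivals at all large times $t$ have $|x|\ge t^{-2}\sigma$, and hence $|x|\ge t^{-2}D$. It remains to choose $\gamma$ small. □

THEOREM 4.2. *Fix $d\ge1$, $M\ge2$, $a>0$, $\kappa\in(0,1]$ and $\varepsilon>0$, and let $v_*,\chi$ be given by (1.1) and (1.2). There is $N_0$ such that the following holds for every $N\ge N_0$, every $f\in K_\kappa$, every initial population and either version of the algorithm of Section 1. Almost surely, for all sufficiently large $t$ and all $i\le N$, both*
$$-\frac1t\ln|x_{t,i}-x_f|\qquad\text{and}\qquad-\frac1t\ln\sigma_{t,i}$$
*lie in the interval*
$$\left[v_*-\frac{\chi+\varepsilon}{(\ln N)^2},\ \ v_*-\frac{\chi-\varepsilon}{(\ln N)^2}\right]\subset(0,\infty).$$

PROOF: Choose $\gamma$ so that $\chi/(1-3\gamma)^2<\chi+\varepsilon/2$. We have $\max(\kappa|x_{t,i}|,\sigma_{t,i})\le R_t\le e^{V_t}$, so Proposition 4.3 gives the left endpoint for both quantities. Theorem 4.1, applied with $\varepsilon/2$, gives the right endpoint for the positions. It also gives
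$$\liminf_t\frac{\ln R_t}t\ge-v_*+\frac{\chi-\varepsilon/2}{L^2}.$$
Together with Proposition 4.3 and $S_t=L^{-6}(V_t-\ln R_t)$, this yields $\limsup_tS_t/t\le CL^{-8}$. Since $\ln\sigma_t^-=\ln R_t-S_t$, the right endpoint holds for the step sizes too. □

## 5 Concluding Remarks

1. Purely indirect selection fails for one individual, but on $K_\kappa$ it is asymptotically optimal for a large population. Letting a new step size act immediately changes neither term of the velocity. Showing the step sizes and the optimum to the selection rule cannot improve them. Two offspring per parent suffice in every dimension.

2. Within $K_\kappa$, ill-conditioning and sharp ridges affect the required population size, but neither $v_*$ nor $\chi$. Formula (1.1) gives $v_*\sim(\ln M)/d$ as $d\to\infty$ and $v_*\to a$ as $M\to\infty$. For $d=1$, $M=2$ and $a=2$, the constants are $v_*\approx0.57$ and $\chi\approx8.2$.

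3. Velocity is measured per generation, and a generation costs $NM$ evaluations. The value of $N_0$ supplied by the proof is very large. We have not determined the smallest convergent population size or proved that the velocity has an exact limit for fixed $N$. Log-normal mutations of the step size, and unimodal functions outside the classes $K_\kappa$, are not covered.

## References

Auger, A. (2005). Convergence results for the $(1,\lambda)$-SA-ES using the theory of $\varphi$-irreducible Markov chains. *Theoretical Computer Science*, **334**:35–69.

Bérard, J., and Gouéré, J.-B. (2010). Brunet–Derrida behavior of branching-selection particle systems on the line. *Communications in Mathematical Physics*, **298**:323–342.

Beyer, H.-G. (1995). Toward a theory of evolution strategies: Self-adaptation. *Evolutionary Computation*, **3**(3):311–347.

Brunet, É., and Derrida, B. (1997). Shift in the velocity of a front due to a cutoff. *Physical Review E*, **56**:2597–2604.

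Case, B., and Lehre, P. K. (2020). Self-adaptation in non-elitist evolutionary algorithms on discrete problems with unknown structure. *IEEE Transactions on Evolutionary Computation*, **24**(4):650–663.

Dang, D.-C., and Lehre, P. K. (2016). Self-adaptation of mutation rates in non-elitist populations. arXiv:1606.05551.

Gantert, N., Hu, Y., and Shi, Z. (2011). Asymptotics for the survival probability in a killed branching random walk. *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques*, **47**:111–129.

Gissler, A. (2026). Linear convergence of evolution strategies to local minima by coupling with quadratic models. arXiv:2611.32263.

Jägersküpper, J., and Witt, C. (2005). Rigorous runtime analysis of a $(\mu+1)$ ES for the sphere function. *Proceedings of GECCO 2005*, 849–856.

Mogulskii, A. A. (1974). Small deviations in a space of trajectories. *Theory of Probability and Its Applications*, **19**:726–736.

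Morinaga, D., Fukuchi, K., Sakuma, J., and Akimoto, Y. (2022). Convergence rate of the (1+1)-evolution strategy on locally strongly convex functions with Lipschitz continuous gradient. arXiv:2209.12467.

Pemantle, R. (2009). Search cost for a nearly optimal path in a binary tree. *Annals of Applied Probability*, **19**:1273–1291.

Semenov, M. A., and Terkel, D. A. (2003). Analysis of convergence of an evolutionary algorithm with self-adaptation using a stochastic Lyapunov function. *Evolutionary Computation*, **11**:363–379.

Touré, C., Auger, A., and Hansen, N. (2023). Global linear convergence of evolution strategies with recombination on scaling-invariant functions. *Journal of Global Optimization*, **86**:163–203.
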